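# FORGETTING AND RECOMPUTING THE PAST: CONTRACTIVE STATE-SPACE MODELS ON ANALYTIC INPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A contractive selective state-space model with bounded state and readout cannot approximate the mean of a long smooth history. The known proof uses two inputs with a common suffix. It therefore excludes analytic inputs, whose suffix determines their history. We ask whether a model can use this information to recompute what it has forgotten, and show that it can. At any decay rate, one damped rotation approximates every continuous functional on a ball of analytic inputs, with state and readout bounds independent of the horizon. We determine the price for the mean. Magnitude and amplification cover a stretch of history logarithmic in their size, transition speed covers a doubly logarithmic stretch, and the two lengths add, with sharp leading constants. Real diagonal forget gates are also universal, by an extension of Davies' covering theorem to analytic curves. However, at fixed state, forcing, and readout bounds they need exponentially many states to compute the mean, whereas a rotation needs two.

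## 1 INTRODUCTION

Contraction lets a recurrent model be evaluated from a short window, and it limits what the model can remember (Boyd & Chua, 1985; Wang & Li, 2024). Anonymous (2027, Theorem 5.1) quantifies this limit for selective state-space models (SSMs). Suppose a model has decay rate $\gamma$, transient amplification $K$, state bound $D$, and readout bound $M$. On a suitable Gevrey-$s$ ball with $s>1$, approximating the mean over $[0,T]$ to a small fixed error forces $MKD=\Omega(e^{\gamma T/2})$, in every state dimension.

The deterministic sampling laws of that paper include the analytic case $s=1$, but its memory tradeoff does not. The paper observes that an exact analytic suffix determines the whole input, although finitely many samples do not. A continuous-time SSM falls between these two forms of access. It sees the whole suffix, but only one value at a time, and it must keep its state bounded throughout. *Can a forgetting model carry out analytic continuation?*

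A small example suggests how. The mean of a quadratic input is $x(T)-Tx'(T)/2+T^2x''(T)/6$. If $\phi$ is a narrow probability bump near $T$, then $\int\phi''x\approx x''(T)$. An additive state passes through large values while accumulating this integral. The equation $h'=i\phi''(t)x(t)h$ accumulates it as an angle, and $|h|$ never changes. Input-dependent rotations of this kind occur in Mamba-3 (Lahoti et al., 2026), while Mamba's standard transition is real and diagonal (Gu & Dao, 2023).

Earlier universality theorems for bilinear, state-affine, and selective systems let the dimension grow (Sussmann, 1976; Grigoryeva & Ortega, 2018; Muca Cirone et al., 2024). Fixed-dimensional rotations are known to be expressive when a static parameter can be read repeatedly (Li & Khaneja, 2009; Pérez-Salinas et al., 2020). Analyticity supplies such repeated access to an entire history. Known separations between transition types concern time-invariant filters (Ran-Milo et al., 2024) and finite-state tracking (Shakerinava et al., 2026). We prove four results.

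1. **Universality of one rotation.** Two real states approximate every continuous functional on the analytic ball, at any decay rate and with fixed state and readout bounds (Theorem 3.1). The memory tradeoff fails at $s=1$, even for time-invariant bilinear models (Corollary 3.2).

2. **A sharp replacement for the tradeoff.** We find the exchange rate between remembering and recomputing, up to an additive $O(\log T)$ in history length (Theorem 4.1). The lower bound allows arbitrary measurable selection maps.

3. **Universality of real forget gates.** Diagonal gates that see only $(t,x(t))$ also suffice, with constant, bounded forcing and readout (Theorem 5.1).

4. **An exponential separation.** At fixed state, forcing, and readout bounds, real diagonal models need exponentially many states for the mean, however large their gates are (Theorem 5.3).

## 2 Analytic Inputs and the Model Class

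**Inputs.** Fix $R\ge1$ and put $\kappa=\pi R/2$. For an integer $T\ge1$, let

$$\mathcal X_T=\{x\in C^\infty([0,T]):\|x^{(k)}\|_\infty\le R^kk!\ \text{ for all }k\ge0\},\qquad \mathsf Ux=\frac1T\int_0^Tx.$$

This is the class $\mathcal G_1(1,R;T)$ of Anonymous (2027). It is convex, symmetric, and compact in $C^\infty$, so its uniform and $C^\infty$ topologies coincide. Write $J_kx=(x,x',\dots,x^{(k)})$ for the $k$-jet. The jets of all orders at any one time determine $x$.

**Definition 2.1** (Certified model)**.** A model of dimension $r$ has a prescribed initial state and bounded Borel coefficients, with

$$h'=A(t,x(t))h+b(t,x(t)),\qquad F(x)=C(x(T))h(T).$$

Let $\Phi_x$ be its transition matrix. Its certificates are bounds valid for every $x\in\mathcal X_T$:

$$\|\Phi_x(t,u)\|\le Ke^{-\gamma(t-u)}\ \ (t\ge u),\quad \|h\|\le D,\quad \|C\|\le M,\quad \|b\|\le B,\quad \|A\|,\|b\|\le L.$$

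Norms are Euclidean or induced. We take $\gamma>0$, $K,M,D\ge1$, and $L\ge3$, and call $L$ the *speed*.

**Clocks and transitions.** Dependence on $t$ is a known positional signal. The evaluation model of Anonymous (2027, Appendix A.1) permits it, and the proof of the tradeoff for $s>1$ is unaffected by it. A *single rotation* has state $h\in\mathbb C=\mathbb R^2$ and transition $A=-\gamma+iw(t)x(t)$ with $w$ real. A *real diagonal* model has $A=-\operatorname{diag}(a_1,\dots,a_r)$ with $a_k(t,x)\ge\gamma$. Both have $K=1$.

## 3 Universality with two states

**Theorem 3.1** (One rotation suffices)**.** *Let $\Psi:\mathcal X_T\to[-1,1]$ be continuous, and let $\gamma,\varepsilon>0$. There is a single rotation*

$$h'=(-\gamma+iw(t)x(t))h+\beta(t),\qquad h(0)=0,$$

*with smooth $w,\beta$, such that every $x\in\mathcal X_T$ satisfies*

$$|\operatorname{Re}h(T)-\Psi(x)|\le\varepsilon,\qquad \sup_t|h(t)|\le1+\varepsilon.$$

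The target may be the mean, the maximum, or a softmax-attention output with values in $[-1,1]$. The model sums a trigonometric polynomial in the input's derivatives. Repeating this sum many times with small coefficients keeps every intermediate state bounded (Appendix A.2).

**Corollary 3.2** (No clock is needed)**.** *The same approximation is achieved by a finite-dimensional model $h'=(A_0+x(t)A_1)h+b$ with constant $A_0,A_1,b,C$, decay rate $\gamma$, and $K=M=1$, $D=2$.*

A contractive delay line replaces the clock (Appendix A.3). Thus $\gamma,K,M,D$ alone impose no horizon-dependent obstruction at $s=1$.

## 4 The sharp cost of recomputing the past

The resources left unrestricted above are speed and dimension. The next theorem gives their value as substitutes for memory.

**Theorem 4.1** (Memory-continuation tradeoff)**.** *Fix $R,\gamma$ and $0<\varepsilon<1$. For large $T$, the following hold with implied constants depending only on these parameters.*

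*(i) Every model with $\sup_{\mathcal X_T}|F-\mathsf U|\le\varepsilon$ satisfies*

$$\frac{\log(MKD)}{\gamma}+\frac{2}{\pi R}\log\log(rL)\ \ge\ (1-\varepsilon)T-O(\log T).\tag{1}$$

*(ii) For every $H\in[2,(1-\varepsilon)T]$, a single rotation achieves error $\varepsilon$ with $K=1$, $D=B=2$, $M=e^{\gamma H}$, and*

$$\frac{2}{\pi R}\log\log L\ \le\ (1-\varepsilon)T-H+O(\log T).$$

The error budget lets the model ignore a prefix of length about $\varepsilon T$. The first term of (1) measures the stretch it remembers, and the second measures the stretch it recomputes. The constant $\pi/2$ is the known rate at which analytic continuation loses digits along a strip (Trefethen, 2020).

Ill-conditioning alone does not prove (i), because a discontinuous gate can detect arbitrarily small differences. We add a random affine function to the input and apply the Fourier argument behind velocity averaging (Golse et al., 1988). This bounds the integrated effect of any measurable gate. Appendix B proves both parts.

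## 5 Real forget gates: universality and dimension

A real gate has no angle in which to store large intermediate values. Its decay also cannot be undone. Nevertheless, such gates can recompute the past.

**Theorem 5.1** (Real diagonal universality)**.** *For every continuous $\Psi:\mathcal X_T\to[-1,1]$ and all $\gamma,\varepsilon>0$, some real diagonal model approximates $\Psi$ uniformly within $\varepsilon$. Its gates are smooth, its forcing and readout are constant, and $M=D=\sqrt2$, $B=\sqrt2\,\gamma$.*

A strong gate acts as an obstacle in the $(t,x)$-plane: it erases a state when the input's graph meets the obstacle. The proof rests on the following geometric statement.

**Proposition 5.2** (Prescribed obstacles)**.** *Let $\mathcal A\subset\mathcal X_T$ be closed, $\mu$ a finite Borel measure on $\mathcal X_T$, $I\subset(0,T)$ a nonempty open interval, and $\eta>0$. There is a compact $E\subset I\times\mathbb R$ that meets the graph of every $x\in\mathcal A$, while the other inputs whose graphs meet $E$ have measure at most $\eta$.*

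For lines, this is the dual form of a covering theorem of Davies (1952), developed further by Falconer (1986) and Csörnyei (2001). Chang et al. (2023) treat two-parameter curve families. Our family is infinite-dimensional. We use the classical Venetian-blind construction to replace a test on the $k$th derivative by tests on lower derivatives, and then iterate (Appendices C.1–C.3).

**Theorem 5.3** (Exponential dimension)**.** *Fix $R,\gamma,M,D,B$ and $0<\varepsilon<1$. A real diagonal model with $\sup_{\mathcal X_T}|F-\mathsf U|\le\varepsilon$ has*

$$r\ \ge\ T^{-O(1)}\exp\!\big(\tfrac{\pi}{2}R(1-\varepsilon)T\big),$$

*whatever its speed.*

By Theorem 4.1(ii) with $H=2$, one rotation solves the same task at fixed $M,D,B$. The lower bound combines rational approximation, as used for threshold functions by Beigel et al. (1995), with random inputs whose mean has a sign hidden from every outcome of a limited number of point queries. These inputs are quadratic forms in a feature vector, as in Anonymous (2027, Lemma B.2), with a random orthogonal matrix in place of a projection (Appendices C.4–C.5).

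Table 1: Approximating the mean to small fixed error as $T$ grows, with $\gamma,K$ fixed and $M,D,B$ fixed and sufficiently large.

| Inputs | Transition | Requirement |
|---|---|---|
| Gevrey-$s$, $s>1$ | Any | Impossible (Anonymous, 2027) |
| Analytic | Any | Optimal $\log\log(rL)=\kappa(1-\varepsilon)T+O(\log T)$, attained at $r=2$ |
| Analytic | Real diagonal | Possible, but $\log r\ge\kappa(1-\varepsilon)T-O(\log T)$ |

## 6 Conclusion

On analytic inputs, contraction and bounded states do not prevent dependence on the whole history. The cost moves to speed and dimension, and Theorem 4.1 determines it for the mean. The constructions assume exact inputs, and (1) shows that their extreme size is unavoidable. Our proof of Theorem 5.1 gives no explicit dimension bound, so we do not know whether Theorem 5.3 is sharp.

## REFERENCES

Anonymous. A second-order complexity analysis of attention and state-space models. Under review at ICLR, 2027.

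R. Beigel, N. Reingold, and D. Spielman. PP is closed under intersection. *J. Comput. Syst. Sci.*, 1995.

S. Boyd and L. O. Chua. Fading memory and the problem of approximating nonlinear operators with Volterra series. *IEEE Trans. Circuits Syst.*, 1985.

A. Chang, A. McDonald, and K. Taylor. Prescribed projections and efficient coverings by curves in the plane. Preprint, 2023.

W. J. Cody, G. Meinardus, and R. S. Varga. Chebyshev rational approximations to $e^{-x}$ in $[0,+\infty)$ and applications to heat-conduction problems. *J. Approx. Theory*, 1969.

M. Csörnyei. How to make Davies' theorem visible. *Bull. London Math. Soc.*, 2001.

R. O. Davies. On accessibility of plane sets and differentiation of functions of two real variables. *Proc. Cambridge Philos. Soc.*, 1952.

K. J. Falconer. Sets with prescribed projections and Nikodym sets. *Proc. London Math. Soc.*, 1986.

F. Golse, P.-L. Lions, B. Perthame, and R. Sentis. Regularity of the moments of the solution of a transport equation. *J. Funct. Anal.*, 1988.

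L. Grigoryeva and J.-P. Ortega. Universal discrete-time reservoir computers with stochastic inputs and linear readouts using non-homogeneous state-affine systems. *JMLR*, 2018.

A. Gu and T. Dao. Mamba: Linear-time sequence modeling with selective state spaces. arXiv:2312.00752, 2023.

A. Lahoti et al. Mamba-3: Improved sequence modeling using state space principles. *ICLR*, 2026.

J.-S. Li and N. Khaneja. Ensemble control of Bloch equations. *IEEE Trans. Automat. Control*, 2009.

N. Muca Cirone, A. Orvieto, B. Walker, C. Salvi, and T. Lyons. Theoretical foundations of deep selective state-space models. *NeurIPS*, 2024.

A. Pérez-Salinas, A. Cervera-Lierta, E. Gil-Fuster, and J. I. Latorre. Data re-uploading for a universal quantum classifier. *Quantum*, 2020.

Y. Ran-Milo et al. Provable benefits of complex parameterizations for structured state space models. *NeurIPS*, 2024.

M. Shakerinava, B. Khavari, S. Ravanbakhsh, and S. Chandar. The expressive limits of diagonal SSMs for state-tracking. arXiv:2603.01959, 2026.

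H. J. Sussmann. Semigroup representations, bilinear approximation of input-output maps, and generalized inputs. In *Mathematical Systems Theory*, Springer, 1976.

L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. *BIT Numer. Math.*, 2020.

S. Wang and Q. Li. StableSSM: Alleviating the curse of memory in state-space models through stable reparameterization. *ICML*, 2024.

## A Universality of one rotation

This appendix describes a schedule for summing exponentials and uses it to prove Theorem 3.1 and Corollary 3.2.

### A.1 Writing and turning

Consider $g'=iw(t)x(t)g+\beta(t)$, started from zero. In a *write slot*, $w=0$ and the state gains $\int\beta$. In a *turn slot*, $\beta=0$ and the state rotates through $\int wx$. For $l=1,\dots,n$, write $c_l$ and then turn through $\theta_l-\theta_{l+1}$, where $\theta_{n+1}=0$. The final state is

$$\sum_{l=1}^nc_le^{i\theta_l}.\tag{2}$$

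After each write, $|g|$ is the modulus of the corresponding partial sum. Angle errors of total size $\eta$ change these quantities by at most $\eta\sum_l|c_l|$.

### A.2 Proof of Theorem 3.1

The continuous functionals $x\mapsto x^{(k)}(T)$ separate points of $\mathcal X_T$. By Stone–Weierstrass, $\Psi$ is uniformly close to a polynomial in $J_dx(T)$ for some $d$. Clip this polynomial to $[-1,1]$, extend it continuously and periodically from a box containing the jets, and take a Fejér mean. This gives a real trigonometric polynomial

$$P(z)=\sum_j\hat c_je^{i\hat\xi_j\cdot z},\qquad |P|\le1\text{ on }\mathbb R^{d+1},\qquad |\Psi(x)-P(J_dx(T))|\le\varepsilon/2.$$

Choose an integer $m\ge\max\{1,4\sum_j|\hat c_j|/\varepsilon\}$. Let $(c_l,\xi_l)_{l\le n}$ consist of $m$ consecutive copies of the list $(\hat c_j/m,\hat\xi_j)_j$, and put $\xi_{n+1}=0$.

Divide $(0,\tau)$ into $2n$ alternating slots, each carrying a smooth, compactly supported probability density $\phi$. In the $l$th write and turn slots, respectively, set

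$$\beta=c_l\phi,\qquad w=\sum_{k=0}^d(-1)^k(\xi_l-\xi_{l+1})_k\,\phi^{(k)}.$$

Translate any consecutive part of this schedule into $[0,T]$ and run it from zero. Let $z=J_dx(t)$ for a time $t$ in the run. By integration by parts, each completed turn has angle $(\xi_l-\xi_{l+1})\cdot z+O(\tau)$. Adding the damping $-\gamma$ changes the state by $O(\tau)$. These constants do not depend on $x$, $\tau$, or the translation.

Any consecutive part of the list consists of at most $m$ complete copies and two incomplete ones. A complete copy contributes $P(z)/m$ to (2), and an incomplete one has modulus at most $\varepsilon/4$. Hence every such run satisfies

$$|h|\le1+\varepsilon/2+O(\tau),\tag{3}$$

and a complete run ends at $P(z)+O(\tau)$. Place the schedule in $[T-\tau,T]$ and take $\tau$ small. □

### A.3 Proof of Corollary 3.2

Assume $\varepsilon\le1/4$. Keep the profiles $w,\beta$ on $(0,\tau)$, extended by zero, and define

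$$g(t,a)=\int_0^t\beta(a-u)\exp\Big(\int_0^u\big[-\gamma+iw(a-p)x(t-p)\big]dp\Big)du.$$

Then $\partial_tg+\partial_ag=(-\gamma+iw(a)x(t))g+\beta(a)$ and $g(0,a)=g(t,0)=0$. Each characteristic runs a consecutive part of the schedule, so $g$ obeys (3). For $a\in[\tau,2\tau]$, the run ending at $(T,a)$ is complete, and $g(T,a)=P(J_dx(T))+O(\tau)$. Fix a small $\tau$.

For $a_j=j\tau/N$ and $1\le j\le2N$, consider

$$h_j'=\frac N\tau(h_{j-1}-h_j)+(-\gamma+iw(a_j)x(t))h_j+\frac{\beta(a_j)}{\sqrt N},\qquad h_0\equiv0,\quad h(0)=0.$$

The shift has norm at most one, so the symmetric part of this transition is at most $-\gamma I$. The formula for $g$ bounds $\partial_a^2g$ uniformly in $t$ and $x$. Thus $(g(t,a_j)/\sqrt N)_j$ solves the system with a residual of norm $O(1/N)$, and it differs from $h$ by $O(1/N)$.

For large $N$ we obtain $\|h\|\le2$. The unit-norm readout $N^{-1/2}\sum_{j>N}\operatorname{Re}h_j(T)$ approximates $\Psi$ within $\varepsilon$. □

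## B The memory-continuation tradeoff

We prove Theorem 4.1. Throughout, $T$ is sufficiently large.

### B.1 An analytic step

Put $t_0=\varepsilon T+10$ and

$$v(t)=\exp\big(-e^{\kappa(t-t_0)}\big).$$

On $|\operatorname{Im}t|\le1/R$ we have $|v|\le1$, so Cauchy's estimate gives $v\in\mathcal X_T$. Integrating $1-v\le e^{\kappa(t-t_0)}$ over $[0,t_0]$ gives

$$\mathsf Uv\ge\varepsilon+9/T,\qquad \mathsf U(v^2)\ge\varepsilon+8/T.\tag{4}$$

For a window $W=[T-H,T]$, write

$$\Delta=T-H-t_0,\qquad \delta=\exp(-e^{\kappa\Delta}).\tag{5}$$

Then $0\le v\le\delta$ on $W$.

### B.2 The lower bound

Take $H=\gamma^{-1}\log(TMKD)$. Since $(1-\varepsilon)T=H+\Delta+10$, it suffices to prove

$$\kappa\Delta\le\log\log(rL)+O(\log T).\tag{6}$$

This is immediate if $\delta>1/T$. Assume $\delta\le1/T$, which implies $H<T$.

**Two random inputs.** Let $u=(1-3/T)(v-v(T))$. Draw $y,z$ independently and uniformly from $[-T^{-1},T^{-1}]$ and $[-T^{-2},T^{-2}]$, and set

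$$x_\pm(t)=y+z(t-T)\pm u(t).$$

These are combinations of $v$, $1$, and $(t-T)/T$ whose absolute coefficients sum to at most one, so they lie in $\mathcal X_T$. They agree at $T$, and hence use the same readout. By (4), $\mathsf Uu\ge\varepsilon+5/T$. Accuracy therefore forces

$$F(x_+)-F(x_-)\ge10/T.\tag{7}$$

**Averaging the gates.** Let $f(t,x)$ be an entry of $A$ or $b$, extended by zero for $|x|>1$. For an interval $I\subset W$ and $(y,z)\in\mathbb R^2$, put

$$G(y,z)=\int_I\big[f(t,x_+(t))-f(t,x_-(t))\big]dt.$$

Its unitary Fourier transform in $y$ is $\int_I2i\sin(\xi u(t))\hat f(t,\xi)e^{i\xi z(t-T)}dt$. Plancherel's theorem in $z$, together with $\sin^2(\xi u)\le|\xi|\delta$, gives

$$\iint|G|^2\,dy\,dz=\int\frac{2\pi}{|\xi|}\int_I4\sin^2(\xi u(t))\,|\hat f(t,\xi)|^2\,dt\,d\xi\le16\pi\delta TL^2.$$

The density of $(y,z)$ is at most $T^3/4$, so $\mathbb E|G|^2\le4\pi\delta T^4L^2$.

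Use subscripts $\pm$ for quantities along $x_\pm$, and define

$$\Gamma(t)=\int_{T-H}^t(A_+-A_-),\qquad \Lambda(t)=\int_{T-H}^t(b_+-b_-).$$

Summing over entries shows that $\sigma(t)=\|\Gamma(t)\|+\|\Lambda(t)\|$ satisfies $\mathbb E\sigma(t)\le8rLT^2\sqrt\delta$.

**Comparing the states.** Variation of constants gives

$$(h_+-h_-)(T)=\Phi_+(T,T-H)(h_+-h_-)(T-H)+\int_W\Phi_+(T,t)(\Gamma'h_-+\Lambda')\,dt.$$

The first term contributes at most $2MKDe^{-\gamma H}=2/T$ to the output. Integrate the second by parts, using $\|\partial_t\Phi_+(T,t)\|\le KL$ and $\|h_-'\|\le2LD$. Its norm is at most $3KLD\big(\sigma(T)+\int_W\sigma\big)$. Taking expectations in (7) yields

$$8/T\le48\,MKD\,rL^2T^3\sqrt\delta.$$

Consequently $e^{\kappa\Delta}=\log(1/\delta)=O(\log(TMKD)+\log(rL))$. Since $\log(TMKD)=\gamma H<\gamma T$, this proves (6). □

### B.3 Continuation from a short slot

For the upper bound, fix $H\in[2,(1-\varepsilon)T]$ and put

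$$t_-=\varepsilon T-3,\qquad t_*=T-H,\qquad \lambda(x)=\frac1T\int_{t_-}^{t_*}x.$$

**Lemma B.1.** *For every interval $I\subset[t_*,t_*+1]$ of length $1/(2T)$, there is a real function $w_I$ supported in $I$ such that*

$$\sup_{x\in\mathcal X_T}\Big|\int w_Ix-\lambda(x)\Big|\le T^{-3},\qquad \|w_I\|_\infty\le\exp\big(T^{O(1)}e^{\kappa(t_*-t_-)}\big).$$

*Proof.* Let $t_1$ be the midpoint of $I$. Put $\kappa'=\kappa/(1-1/T)$ and $q=e^{-\kappa'(t_1-t_-)}<1/2$. For $0\le u\le T^{-4}$, define

$$f_u(\omega)=x\big(t_1+u+(\log\omega)/\kappa'\big),\qquad |\omega-1|\le1-q/2.$$

The argument of $x$ has real part in $[0,T]$ and imaginary part at most $(1-1/T)/R$ in modulus. Taylor expansion at the real part shows that $f_u$ is holomorphic near this disc, with $|f_u|\le T$ on it.

Interpolate $f_u$ at $d=\lceil T^2/q\rceil$ equally spaced nodes $\omega_j$ spanning $[1-q/T^2,1]$. For $\omega\in[q,1]$, Hermite's contour formula bounds the error by

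$$\frac{2T}{q}\Big(\frac{1-q}{1-3q/4}\Big)^d\le\frac{2T}{q}e^{-T^2/4}\le T^{-4},$$

because $\log(1/q)=O(T)$. Each Lagrange basis polynomial has modulus at most $(dT^2/q)^d$ on $[q,1]$.

Substitute $\omega=e^{\kappa'(t-t_1)}$ and integrate over $t\in[t_-,t_*]$. With $s_j=t_1+(\log\omega_j)/\kappa'$, we obtain

$$\Big|\frac1T\int_{t_-}^{t_*}x(t+u)\,dt-\sum_j\alpha_jx(s_j+u)\Big|\le T^{-4},\qquad |\alpha_j|\le(dT^2/q)^d.$$

The $\alpha_j$ do not depend on $x$ or $u$, and the first term is within $2T^{-5}$ of $\lambda(x)$. Averaging over $u$ gives the required accuracy for

$$w_I=T^4\sum_j\alpha_j\mathbf 1_{[s_j,s_j+T^{-4}]},$$

which is supported in $I$. The size bound follows from $1/q=O(e^{\kappa(t_*-t_-)})$. □

### B.4 The upper bound

The Fourier series of the triangle wave gives, for $|z|\le1$,

$$z=\sum_{l\ge1}c_l\sin(\nu_lz),\qquad c_l=\frac{8(-1)^{l-1}}{\pi^2(2l-1)^2},\quad \nu_l=\frac{(2l-1)\pi}{2},\quad \sum_l|c_l|=1.$$

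Keeping $T$ terms costs at most $1/T$.

Run the schedule of Appendix A.1 inside $[t_*,t_*+1]$, with $n=T$ and $\theta_l=\nu_l\lambda(x)$ for $l\le T$. The $l$th write slot has length $|c_l|/2$ and $\beta=2\operatorname{sgn}c_l$. Each turn slot has length $1/(2T)$ and uses the appropriate multiple of $w_I$. The total angle error is at most $2\pi T\cdot T^{-3}\le1/T$. Throughout this stage $|g|\le1$, and at its end $|\operatorname{Im}g-\lambda(x)|\le2/T$.

On $[t_*+1,T]$, set $w=0$ and $\beta=ix(t)/T$. Then $|g|\le2$ at all times. The omitted intervals $[0,t_-]$ and $[t_*,t_*+1]$ contribute at most $\varepsilon-2/T$ to the mean. Hence $|\operatorname{Im}g(T)-\mathsf Ux|\le\varepsilon$.

Finally, let $h=0$ before $t_*$ and $h=e^{-\gamma(t-t_*)}g$ afterward, with readout $e^{\gamma H}\operatorname{Im}h(T)$. This is a single rotation with $D=B=2$. Its speed is $O(1+T\max_I\|w_I\|_\infty)$, so Lemma B.1 proves (ii). □

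## C Real diagonal models

Appendices C.1–C.3 prove universality, and Appendices C.4–C.5 prove the dimension bound.

### C.1 An obstacle that tests a slope

For a function $y$, let $\pi_y(t,z)=z-y(t)$. Its graph meets $E+(0,c)$ exactly when $-c\in\pi_y(E)$. We need the following form of the Venetian-blind construction.

**Lemma C.1.** *Fix a time $t_1$, compact intervals $Y,\Sigma$, and $S,\theta,\eta>0$. There is a finite union $E$ of closed segments, within distance $\eta$ of $\{t_1\}\times Y$, with the following properties whenever $|y'|,|y''|\le S$ on a fixed neighborhood of $t_1$.*

*(a) If $y(t_1)\in Y$ and $y'(t_1)\in\Sigma$, then the graph of $y$ meets $E$.*

*(b) If $\operatorname{dist}(y'(t_1),\Sigma)\ge\theta$, then $\pi_y(E)$ has Lebesgue measure at most $\eta$.*

*Proof.* Associate with a vector $e=(p,q)$ the affine function $\nu(s)=q-sp$. Write $\Sigma=[s_1,s_2]$, let $\Sigma'$ be its closed $\theta/2$-neighborhood, and put $\zeta=\eta/(2|Y|+1)$.

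Start from $e_0=(0,1)$, so that $\nu_0=1$. Repeatedly add a small positive multiple of $s-s_1+3\theta/4$ until the result is negative on $[-S,s_1-\theta]$. Then repeatedly add a small positive multiple of $s_2+3\theta/4-s$ until the result is negative on $[s_2+\theta,S]$. Make each increment at most $\zeta$ in modulus on $[-S,S]$. The resulting vectors $e_0,\dots,e_N$ have two properties:

- $\nu_{n+1}>\nu_n>0$ on $\Sigma'$.
- If $|s|\le S$ and $\operatorname{dist}(s,\Sigma)\ge\theta$, then $|\nu_n(s)|\le\zeta$ for some $n$.

Let $E_0=\{t_1\}\times Y$. To obtain $E_{n+1}$, cut the segments of $E_n$ into short pieces $P+[-\ell/2,\ell/2]e_n$ and replace each by $P+[-\ell/2,\ell/2]e_{n+1}$. The parameters $\ell$ always sum to $|Y|$. Choose successive subdivisions so fine that:

- all the sets stay within a prescribed small distance $\rho\le\min\{\eta,\theta/(2S)\}$ of $E_0$;
- if $E_n$ has $N_n$ segments, all later sets stay within $\zeta/(2(1+S)N_n)$ of $E_n$.

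For (a), Taylor's formula at $P=(t_P,z_P)$ gives

$$\pi_y(P+ue_n)=\pi_y(P)+u\,\nu_n(y'(t_P))+O(u^2),$$

uniformly in $y$, and $y'(t_P)\in\Sigma'$. If the graph meets an old piece, then $|\pi_y(P)|\le\frac\ell2\nu_n(y'(t_P))+O(\ell^2)$. Since $\nu_{n+1}-\nu_n$ has a positive minimum on $\Sigma'$, the function $\pi_y$ changes sign on the new piece once $\ell$ is small enough. Induction proves (a) for $E=E_N$.

For (b), choose $n$ with $|\nu_n(y'(t_1))|\le\zeta$. For small $\rho$, we have $|\nu_n(y'(t))|\le2\zeta$ along $E_n$. Thus $\pi_y(E_n)$ is a union of $N_n$ intervals of total length at most $2\zeta|Y|$. The map $\pi_y$ is $(1+S)$-Lipschitz, so passing to $E_N$ adds measure at most $\zeta$. □

### C.2 Lowering the jet order

For compact $E\subset I\times\mathbb R^{k+1}$, let $\operatorname{Hit}(E)$ be the closed set of inputs $x\in\mathcal X_T$ such that $(t,J_kx(t))\in E$ for some $t$.

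**Lemma C.2.** *If $k\ge1$ and $\eta>0$, there is a compact $E'\subset I\times\mathbb R^k$ with*

$$\operatorname{Hit}(E)\subset\operatorname{Hit}(E'),\qquad \mu\big(\operatorname{Hit}(E')\setminus\operatorname{Hit}(E)\big)\le\eta.$$

*Proof.* A superscript $\theta$ denotes the closed $\theta$-neighborhood in the maximum norm. By compactness, $\operatorname{Hit}(E^{5\theta})$ decreases to $\operatorname{Hit}(E)$ as $\theta\downarrow0$. Choose $\theta$ so that their difference has measure at most $\eta/2$ and all times in $E^{5\theta}$ lie in $I$.

The $k$-jets are uniformly Lipschitz in time. A fine grid therefore supplies finitely many sets $\{t_j\}\times Q_j\subset E^{2\theta}$, with $Q_j$ closed cubes of side $\theta$, such that every $x\in\operatorname{Hit}(E)$ has $J_kx(t_j)\in Q_j$ for some $j$. Write $Q_j=Q_j^-\times Y_j\times\Sigma_j$, where the last two factors correspond to $x^{(k-1)}$ and $x^{(k)}$.

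Apply Lemma C.1 to $y=x^{(k-1)}$ at time $t_j$, with intervals $Y_j^\theta,\Sigma_j$ and tolerance $\eta'$. Call the obstacle $O_j$. For every $|c|\le\theta$, the shifted obstacle $O_j+(0,c)$ meets the graph of $x^{(k-1)}$ whenever $J_kx(t_j)\in Q_j$.

Call $x$ *exceptional* for $j$ if this graph meets the shifted obstacle although $\operatorname{dist}(x^{(k)}(t_j),\Sigma_j)\ge\theta$. By (b) and Fubini's theorem, some shift $c_j$ gives the exceptional inputs measure at most $\eta'\mu(\mathcal X_T)/(2\theta)$. Define

$$E'=\bigcup_j\big\{(t,z_0,\dots,z_{k-1}):(t,z_{k-1})\in O_j+(0,c_j),\ (z_0,\dots,z_{k-2})\in(Q_j^-)^\theta\big\}.$$

The last condition is absent when $k=1$.

For small $\eta'$, uniform continuity of the jets gives $\operatorname{Hit}(E)\subset\operatorname{Hit}(E')$. Conversely, a nonexceptional input hitting the $j$th piece has $J_kx(t_j)\in Q_j^{3\theta}$, so it belongs to $\operatorname{Hit}(E^{5\theta})$. Take $\eta'$ small enough that all exceptional inputs together have measure at most $\eta/2$. □

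*Proof of Proposition 5.2.* Fix $t_1\in I$ and let $E_k=\{(t_1,J_kx(t_1)):x\in\mathcal A\}$. The sets $\operatorname{Hit}(E_k)$ decrease and contain $\mathcal A$. If $x$ lies in all of them, compactness gives an element of $\mathcal A$ with the same derivatives of every order at $t_1$. Analyticity then gives $x\in\mathcal A$.

Choose $k$ with $\mu(\operatorname{Hit}(E_k)\setminus\mathcal A)\le\eta/2$. Apply Lemma C.2 $k$ times, with total tolerance $\eta/2$. □

### C.3 Proof of Theorem 5.1

Let $I=(T-\tau,T)$, where $\tau<T$ and $\gamma\tau\le\varepsilon/4$. For smooth $a\ge0$ compactly supported in $I\times\mathbb R$, define the continuous functional

$$S_a(x)=\exp\Big(-\int_Ia(t,x(t))\,dt\Big).$$

Given a compact planar obstacle $E$, choose $a_n$ equal to $n^2$ on $E^{1/n}$ and zero outside $E^{2/n}$. Inputs are uniformly Lipschitz, so $S_{a_n}\to1-\mathbf 1_{\operatorname{Hit}(E)}$ pointwise. By Proposition 5.2, for every finite $\mu$ the indicator of each open subset of $\mathcal X_T$ lies in the $L^1(\mu)$-closure of the $S_a$.

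Let $G:\mathcal X_T\to[0,1]$ be continuous, and let $\nu$ be a finite signed measure. Taking $\mu=|\nu|$ gives

$$\int G\,d\nu=\int_0^1\nu\{G>u\}\,du\le\sup_a\int S_a\,d\nu.$$

By Hahn–Banach separation, $G$ lies in the uniformly closed convex hull of the $S_a$. Choose a finite convex combination $\sum_kp_kS_{a_k}$ within $\varepsilon/4$ of $G$, and set

$$h_k'=-(\gamma+a_k(t,x(t)))h_k+\gamma\sqrt{p_k},\qquad h_k(0)=\sqrt{p_k}.$$

Then $0\le h_k\le\sqrt{p_k}$ and $|h_k(T)-\sqrt{p_k}S_{a_k}|\le\gamma\tau\sqrt{p_k}$. The readout $\sum_k\sqrt{p_k}h_k(T)$ approximates $G$ within $\varepsilon/2$, with $M=D=1$ and $B=\gamma$. Apply this to the positive and negative parts of $\Psi$ and subtract the outputs. □

### C.4 A sign hidden from point observations

We use $v,W,\Delta,\delta$ from Appendix B.1, with $W\subset[0,T]$.

**Lemma C.3.** *There is $c=c(R)>0$ such that the following holds for large $T$ and integers $1\le q\le ce^{\kappa\Delta}/\log T$. There are jointly distributed $x\in\mathcal X_T$ and $\psi\in[-1,1]$ with $\mathbb E|\psi|>0$ and*

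$$\psi\,\mathsf Ux\ge(\varepsilon+4/T)|\psi|,\tag{8}$$

*such that every bounded Borel function $g$ of the values of $x$ at $q$ fixed times in $W$ satisfies*

$$|\mathbb E\psi g|\le T^{-2}\,\mathbb E|\psi g|.\tag{9}$$

*Proof.* Put $n=2q+1$, $s=t/(T+1)$, and $\eta=1/(6qT)$. For Haar-distributed $Z\in O(n)$, with indices starting at zero, define

$$e(t)=(v(t),\eta,\eta s,\dots,\eta s^{2q-1})^\top,\qquad x_Z(t)=(1-1/T)\,e(t)^\top Ze(t).$$

On the complex $1/R$-neighborhood of $[0,T]$ we have $|v|,|s|\le1$, and hence $|e^\top Ze-Z_{00}v^2|\le1/T$. Thus $|x_Z|\le1$ there, which gives $x_Z\in\mathcal X_T$.

Let $\chi$ be odd, zero on $[0,1-2/T]$, one on $[1-1/T,1]$, and linear in between. Set $\psi=\chi(Z_{00})$. Then (8) follows from (4).

**A direction the observations miss.** Fix times $t_1,\dots,t_q\in W$, which we may take distinct. Within complex distance $1/(4\kappa)$ of $W$, we have $|v|\le\sqrt\delta$. The divided differences of order $l$ at these times are therefore at most $\sqrt\delta(4\kappa)^l$ in modulus.

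By Newton's formula, the polynomial $p(s)=\sum_{l<q}p_ls^l$ interpolating $v$ at the $t_i$ satisfies

$$\eta^{-1}\sum_l|p_l|\le\delta':=\sqrt\delta\,(c_1T)^q,$$

where $c_1$ depends only on $R$. Let $\mathcal N$ be the orthogonal complement of $e(t_1),\dots,e(t_q)$. It contains $(1,-p_0/\eta,\dots,-p_{q-1}/\eta,0,\dots,0)$. Normalizing gives a unit vector $f\in\mathcal N$ within $\delta'$ of $(1,0,\dots,0)$.

**Resampling without changing the observations.** Fix $Z$. Let $O_1,O_2$ be independent Haar orthogonal maps of $\mathcal N$, extended by the identity on $\mathcal N^\perp$. Put $Z'=O_1^\top ZO_2$. Then $x_{Z'}(t_i)=x_Z(t_i)$ for all $i$.

The variable $\zeta=(O_1f)^\top Z(O_2f)$ is symmetric, and $|Z'_{00}-\zeta|\le2\delta'$. Since $\chi$ is odd and $T$-Lipschitz,

$$|\mathbb E_{O_1,O_2}\chi(Z'_{00})|\le2T\delta'.\tag{10}$$

Because $\dim\mathcal N>n/2$, there is a unit vector $w\in\mathcal N$ with $Zw\in\mathcal N$. On a unit sphere in at most $n$ dimensions, a cap of radius $\rho\le1$ has probability at least $(\rho/3)^n$. So with probability at least $(12T)^{-2n}$, both $\|O_2f-w\|$ and $\|O_1f-Zw\|$ are at most $1/(4T)$. On this event $\chi(\zeta)=1$. Hence

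$$\mathbb E_{O_1,O_2}|\chi(Z'_{00})|\ge(12T)^{-2n}-2T\delta'.\tag{11}$$

We have $\log(1/\delta)\ge c^{-1}q\log T$. For small $c$, the right side of (11) is therefore positive and at least $T^2$ times the right side of (10). This holds for every $Z$. Multiply by $|g(x_Z)|$ and average over $Z$. Since $Z'$ is again Haar-distributed and $g(x_{Z'})=g(x_Z)$, we obtain (9). □

### C.5 Proof of Theorem 5.3

Take $H=\gamma^{-1}\log(TMD)$ and $W=[T-H,T]$. Then $\Delta=(1-\varepsilon)T-O(\log T)$, and the state entering $W$ contributes at most $1/T$ to the output.

**Reduction to finitely many exponentials.** Divide $W$ into $J=T^3$ equal cells $W_j$ with left endpoints $u_j$. Define

$$X_{kj}=\int_{u_j}^Ta_k(t,x(t))\,dt,\qquad Y_{kj}=C_k(x(T))\int_{W_j}b_k(t,x(t))\,dt.$$

The function $u\mapsto\exp(-\int_u^Ta_k)$ is increasing and takes values in $[0,1]$. Its increments $d_{kj}$ over the cells therefore satisfy $\sum_jd_{kj}^2\le1$. Replacing it by its left-endpoint values in the variation-of-constants formula changes the output by at most

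$$\frac{HB}{J}\sum_j\Big(\sum_kC_k^2d_{kj}^2\Big)^{1/2}\le\frac{HBM}{\sqrt J}\le\frac1T.$$

Thus $|F-\sum_{k,j}Y_{kj}e^{-X_{kj}}|\le2/T$. Also $\sum_{k,j}|Y_{kj}|\le HBM$.

**Rational approximation.** Let $E_T(X)=\sum_{l\le T}X^l/l!$. For $X\ge0$,

$$0\le1/E_T(X)-e^{-X}\le2^{-T}$$

(Cody et al., 1969). Indeed, for $l>T$ the coefficient of $X^l/l!$ in $e^XE_T(X)$ is $\sum_{i\le T}\binom li\ge2^T$, so $e^X-E_T\le2^{-T}e^XE_T$. Set

$$Q=\prod_{k,j}E_T(X_{kj})\ge1,\qquad P=Q\sum_{k,j}\frac{Y_{kj}}{E_T(X_{kj})}.$$

For large $T$, we have $|P/Q-\mathsf U|\le\varepsilon+3/T$ on $\mathcal X_T$.

Cancel the denominators in $P$ and expand. The result is a finite sum of integrals of bounded functions, each depending on at most $q=rJT+2$ input values in $W$. Let $P^\#$ be the same expression with each integrand replaced by its absolute value. The gates are nonnegative, so this only replaces $C_kb_k$ by $|C_kb_k|$. Consequently $P^\#\le HBM\,Q$.

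**Applying the hidden sign.** Suppose $q\le ce^{\kappa\Delta}/\log T$, and draw $(x,\psi)$ from Lemma C.3. By (8), $\psi P\ge|\psi|Q/T$. Applying (9) under each integral gives

$$\frac1T\,\mathbb E|\psi|Q\ \le\ \mathbb E\psi P\ \le\ \frac{1}{T^2}\,\mathbb E|\psi|P^\#\ \le\ \frac{HBM}{T^2}\,\mathbb E|\psi|Q.$$

Here $0<\mathbb E|\psi|Q<\infty$ and $HBM=O(\log T)$, which is a contradiction for large $T$. Therefore

$$rT^4+2>\frac{ce^{\kappa\Delta}}{\log T}=T^{-O(1)}e^{\kappa(1-\varepsilon)T}.\qquad\square$$
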